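# SPARSE PREDICTORS UNDER A LOCAL CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a linear predictor that uses few features and whose risk is within $\epsilon$ of that of the best $s$-sparse predictor. The best published guarantees use $O(s\beta/\lambda)$ features, where $\beta$ is the largest curvature the risk has anywhere and $\lambda$ is the smallest. We show that it suffices to compare the two curvatures at one and the same point. If their ratio is at most $\kappa$ at every sparse point, then $\lceil 20(\kappa+1)s\rceil$ features suffice, even if the risk has neither a smoothness constant nor a strong convexity constant. For logistic regression with log-concave features and arbitrary labels, we obtain a sparsity bound that depends on neither the accuracy nor the size of the weights.

## 1. Introduction

A predictor that reads few features is cheap to store, to evaluate and to supply with data. Finding the best predictor with a given number of features is NP-hard [12]. One therefore allows extra features and asks how many an efficient method needs.

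Formally, let $L(a,y)$ be a loss that is convex in $a$. Given a distribution of examples $(\mathbf x,y)$ with $\mathbf x\in\mathbb R^d$, the risk of $\mathbf w\in\mathbb R^d$ is
$$R(\mathbf w)=\mathbb E[L(\langle\mathbf w,\mathbf x\rangle,y)].$$
Let $\bar{\mathbf w}$ be an unknown reference vector with at most $s$ nonzero entries. We want a sparse $\mathbf w$ with $R(\mathbf w)\le R(\bar{\mathbf w})+\epsilon$. The reference vector need not be close to a minimizer of $R$.

Shalev-Shwartz, Srebro and Zhang [14, Theorems 2.8 and 2.9] treated risks that are $\beta$-smooth and are $\lambda$-strongly convex on sparse vectors. Up to rounding, they need
$$s\cdot\min\Big\{\frac\beta\lambda\log\frac{R(\mathbf 0)-R(\bar{\mathbf w})}{\epsilon},\ 1+\frac{4\beta^2}{\lambda^2}\Big\}$$
features. Axiotis and Sviridenko [1] reduced this to $O(s\beta/\lambda)$. A recent conditional hardness result [8] indicates that the exponent of the condition number cannot be lowered further.

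We improve the condition number itself. The ratio $\beta/\lambda$ compares the largest curvature at one point with the smallest curvature at another. It is large whenever the overall scale of the curvature varies, even if the features are nearly uncorrelated. Writing $\beta(\mathbf w)$ and $\lambda(\mathbf w)$ for the two curvatures at $\mathbf w$, our main theorem replaces
$$\frac{\sup_{\mathbf w}\beta(\mathbf w)}{\inf_{\mathbf w}\lambda(\mathbf w)}\qquad\text{by}\qquad\sup_{\mathbf w}\frac{\beta(\mathbf w)}{\lambda(\mathbf w)}.$$
The second quantity is never larger, and it can be a constant when the first is infinite. We assume nothing about how quickly the curvature changes.

Section 6 of [14] asks for bounds in terms of $s$ for classification losses. We give one for the logistic loss when the features are log-concave.

**1.1. Additional notation and definitions.** We write $\mathrm{supp}(\mathbf w)$ for the set of nonzero coordinates of $\mathbf w$, $\|\mathbf w\|_0$ for its size, and $\mathbf e^i$ for the $i$th unit vector. The function $\mathrm{sgn}$ acts coordinatewise, with $\mathrm{sgn}(0)=0$. Outside Section 2.4, $R$ may be any differentiable convex function, accessed through its values and gradients.

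**Definition 1.1 (Uniform conditions).** *$R$ is $\beta$-smooth if $\|\nabla R(\mathbf w)-\nabla R(\mathbf u)\|_\infty\le\beta\|\mathbf w-\mathbf u\|_1$ for all $\mathbf w,\mathbf u$. It is $(m,\lambda)$-sparsely-strongly convex if*
$$R(\mathbf w)-R(\mathbf u)-\langle\nabla R(\mathbf u),\mathbf w-\mathbf u\rangle\ge\tfrac\lambda2\|\mathbf w-\mathbf u\|_2^2$$
*whenever $|\mathrm{supp}(\mathbf w)\cup\mathrm{supp}(\mathbf u)|\le m$.*

In [14] the features lie in $[-1,1]$ and a smooth loss has a $\beta$-Lipschitz derivative, so the risk is $\beta$-smooth in this sense.

**Definition 1.2 (Local conditioning).** *Let $\kappa\ge1$ and $\rho\in(0,\infty]$. $R$ is $(m,\kappa)$-locally conditioned within radius $\rho$ if there is a continuous $b:\mathbb R^d\to[0,\infty)$ with the following property. Whenever $|\mathrm{supp}(\mathbf w)\cup\mathrm{supp}(\mathbf u)|\le m$ and $\|\mathbf w\|_1,\|\mathbf w+\mathbf u\|_1\le\rho$,*
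$$\|\nabla R(\mathbf w+\mathbf u)-\nabla R(\mathbf w)\|_\infty\le\|\mathbf u\|_1\int_0^1b(\mathbf w+t\mathbf u)\,dt,\tag{1.1}$$
$$\langle\nabla R(\mathbf w+\mathbf u)-\nabla R(\mathbf w),\mathbf u\rangle\ge\frac{\|\mathbf u\|_2^2}{\kappa}\int_0^1b(\mathbf w+t\mathbf u)\,dt.\tag{1.2}$$
*If no radius is mentioned, then $\rho=\infty$.*

Three facts follow directly from the definition.

- The uniform conditions are the special case $b\equiv\beta$, $\kappa=\beta/\lambda$.
- If $R$ is twice continuously differentiable, we may take $b=\max_i\nabla^2_{ii}R$. It then suffices that, for $\mathbf w,\mathbf u$ as above,
$$\mathbf u^T\nabla^2R(\mathbf w)\mathbf u\ge\kappa^{-1}\max_i\nabla^2_{ii}R(\mathbf w)\,\|\mathbf u\|_2^2 .$$
- For fixed $m,\kappa,\rho$, the property is preserved by sums, positive multiples and the addition of affine functions.

**1.2. Outline.** Section 2 contains the algorithm and its guarantees, and Section 3 applies them to specific risks. Section 4 discusses lower bounds and shows that replacement steps can fail under local conditioning. Earlier work is reviewed in Section 5. All proofs are in the appendices.

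## 2. Main Results

Our method maintains a dense vector and evaluates $R$ only at sparse random approximations of it. We first describe the approximation and then the iteration. The following assumption is used in Sections 2.1–2.3.

**Assumption 2.1.** *The integers $s\ge1$ and $k$ satisfy*
$$k\ge20(\kappa+1)s .$$
*For some $B\in(0,\infty]$, $R$ is $(2k+s,\kappa)$-locally conditioned within radius $7B$. The reference vector satisfies $\|\bar{\mathbf w}\|_0\le s$ and $\|\bar{\mathbf w}\|_1\le B$.*

**2.1. Sparsification with random magnitudes.** The procedure below keeps the large entries of a vector and samples the others. Each sampled entry also receives a random magnitude, which will allow us to integrate by parts.

> **Algorithm 1** Sparsification with Random Magnitudes
>
> INPUT: $\mathbf p\in\mathbb R^d$, integer $k$
> if $\|\mathbf p\|_0\le k$, let $h=N=0$ and return $\mathbf v=\mathbf p$
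> let $h>0$ solve $\sum_i\min\{|p_i|,h\}=kh$
> let $H=\{i:|p_i|\ge h\}$ and $N=k-|H|$
> partition $[0,N]$ into intervals $J_i$, $i\notin H$, of lengths $|p_i|/h$
> for $j=1,\dots,N$, with all draws independent:
> &emsp;draw a uniform point of $[j-1,j]$, and let $J_{r_j}$ be the interval containing it
> &emsp;draw $U_j$ uniformly from $[0,2h]$, and let $\boldsymbol\xi_j=U_j\,\mathrm{sgn}(p_{r_j})\,\mathbf e^{r_j}$
> OUTPUT: $\mathbf v=\sum_{i\in H}p_i\mathbf e^i+\sum_{j=1}^N\boldsymbol\xi_j$

The output is $k$-sparse and has mean $\mathbf p$ (Lemma B.1). From two independent outputs $\mathbf v,\mathbf v'$ we form
$$\mathbf g=\nabla R(\mathbf v)+\mu\,\mathrm{sgn}(\mathbf p),\qquad\mu=\frac{\langle\nabla R(\mathbf v)-\nabla R(\mathbf v'),\mathbf v-\mathbf v'\rangle}{kh},\tag{2.1}$$
with $\mu=0$ if $h=0$. The second term acts as an $\ell_1$ penalty whose weight is the curvature observed between the two samples. We also define
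$$D=\mathbb E\big[R(\bar{\mathbf w})-R(\mathbf v)-\langle\nabla R(\mathbf v),\bar{\mathbf w}-\mathbf v\rangle\big],\qquad\delta=\tfrac12\mathbb E\langle\nabla R(\mathbf v)-\nabla R(\mathbf v'),\mathbf v-\mathbf v'\rangle .$$
Both are nonnegative by convexity. The next lemma is the core of the paper.

**Lemma 2.1.** *Under Assumption 2.1, every $\mathbf p$ with $\|\mathbf p\|_1\le B$ satisfies*
$$\mathbb E\langle\mathbf g,\mathbf p-\bar{\mathbf w}\rangle\ \ge\ \mathbb E[R(\mathbf v)]-R(\bar{\mathbf w})+\frac{D+\delta}{10}.$$

Thus $-\mathbf g$ points toward $\bar{\mathbf w}$ on average as long as the sparse samples are worse than $\bar{\mathbf w}$.

The difficulty is that $\delta$ measures curvature between the samples, while $D$ measures curvature on the way to $\bar{\mathbf w}$. Our hypothesis does not directly relate curvatures at different points. We therefore join $\mathbf v$ to $\bar{\mathbf w}$ by a random parabola. At each point of the parabola, the gain from convexity and the loss from bending are multiples of the same average of $b$. That average factors out, and the expected risk is convex along the parabola.

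**2.2. Descent with sparse samples.** The lemma suggests the following procedure. It uses neither $\kappa$ nor $b$, except through the choice of $k$.

> **Algorithm 2** Descent with Sparse Samples
>
> PARAMETERS: integers $k$, $T$ and $M\ge2$, step size $\eta$, radius $B$
> let $\mathbf p^{(0)}=\mathbf 0$
> for $t=0,\dots,T-1$:
> &emsp;run Algorithm 1 on $\mathbf p^{(t)}$ independently $M$ times, and record the outputs as candidates
> &emsp;compute $\mathbf g$ from the first two outputs by (2.1)
> &emsp;let $\mathbf p^{(t+1)}$ be the Euclidean projection of $\mathbf p^{(t)}-\eta\mathbf g$ on $\{\|\mathbf p\|_1\le B\}$
> OUTPUT: the candidate of smallest risk

**Theorem 2.2.** *Let Assumption 2.1 hold with $B<\infty$. Let $G$ bound $\|\nabla R(\mathbf w)\|_\infty$ for $\|\mathbf w\|_1\le2B$, and let $0<\epsilon\le GB$. Run Algorithm 2 with*
$$\eta=\frac{\epsilon}{200\,dG^2},\qquad M\ge\frac{16\,GB}{\epsilon},\qquad T\ge\frac{1600\,dG^2B^2}{\epsilon^2}.$$
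*Its output $\mathbf w$ has $\|\mathbf w\|_0\le k$, and with probability at least $1/2$ it satisfies $R(\mathbf w)\le R(\bar{\mathbf w})+\epsilon$.*

Taking the best of $n$ runs reduces the failure probability to $2^{-n}$. The quantities $G$ and $\epsilon$ affect the running time but not the sparsity.

**Remark 2.1.** The proof uses (1.2) only with $\|\mathbf u\|_2^2$ replaced by $\sum_{i\in\mathrm{supp}(\bar{\mathbf w})}u_i^2$. The theorem therefore tolerates duplicates among the features that $\bar{\mathbf w}$ does not use.

**Remark 2.2.** Box constraints, also raised in [14, Section 6], need no extra features. Suppose that $\bar{\mathbf w}$ and the output must lie in $[-c,c]^d$ or in $[0,c]^d$. Take $B=sc$ and project on the intersection of the ball with the box. Then $4h\le4B/k<c$, so every candidate lies in the box. The proof is unchanged.

**2.3. Logarithmic dependence on the accuracy.** If uniform constants $\beta$ and $\lambda$ do exist, the running time becomes logarithmic in $1/\epsilon$, as in [14, Theorem 2.9]. For this we change only what is recorded. In place of each sample $\mathbf v$, the candidate is
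$$\hat{\mathbf v}=\mathbf v-\beta^{-1}\nabla_jR(\mathbf v)\,\mathbf e^j,\qquad j\in\operatorname*{argmax}_i|\nabla_iR(\mathbf v)| .\tag{2.2}$$

**Theorem 2.3.** *Let Assumption 2.1 hold, possibly with $B=\infty$. Suppose that $R$ is also $\beta$-smooth and $(k+s,\lambda)$-sparsely-strongly convex with $\lambda>0$. For $\epsilon>0$, run Algorithm 2 with the candidates (2.2) and*
$$\eta=\frac1{320\,d\beta},\qquad M\ge\frac{4800\,k\beta}{\lambda},\qquad T\ge\frac{3200\,d\beta}{\lambda}\log\Big(4+\frac{\lambda\|\bar{\mathbf w}\|_2^2}{\epsilon}\Big).$$
*Its output $\mathbf w$ has $\|\mathbf w\|_0\le k+1$, and with probability at least $1/2$ it satisfies $R(\mathbf w)\le R(\bar{\mathbf w})+\epsilon$.*

In [14, Theorem 2.9] the accuracy was moved from the sparsity bound to the running time. Theorem 2.3 moves $\beta/\lambda$ there as well.

**2.4. Losses that are not strongly convex.** Let $\ell:\mathbb R\to[0,\infty)$ be even, convex and not identically zero, with
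$$\ell(0)=0,\qquad\ell(2z)\le2^q\ell(z)\quad\text{for all }z.$$
It need not be differentiable. We consider two settings.

**(a)** $L(a,y)=\ell(a)-ya$. The vector $\mathbf x$ has a log-concave distribution with mean zero. The label is arbitrary, subject to $\mathbb E[y^2]<\infty$.

**(b)** $L(a,y)=\ell(a-y)$. The pair $(\mathbf x,y)$ has a log-concave distribution with mean zero.

In both settings we assume that
$$\mathbb E[x_i^2]\le1\ \text{ for all }i,\qquad\mathbb E[\langle\mathbf u,\mathbf x\rangle^2]\ge\lambda_x\|\mathbf u\|_2^2\ \text{ whenever }\|\mathbf u\|_0\le2k+s,\tag{2.3}$$
where $\lambda_x>0$. This condition involves only the features.

Write $R(\mathbf w)=\psi(\mathbf w)-\langle\mathbf c,\mathbf w\rangle$, with $\mathbf c=\mathbb E[y\mathbf x]$ in (a) and $\mathbf c=\mathbf 0$ in (b). The function $\psi\ge0$ can be nearly linear in one direction, but squaring removes this degeneracy.

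**Lemma 2.4.** *Under (2.3), $\psi^2$ is differentiable and $(2k+s,C_q/\lambda_x)$-locally conditioned, where $C_q\ge1$ depends only on $q$.*

**Theorem 2.5.** *In setting (a) or (b), suppose that (2.3) holds and $k\ge40\,C_q\,s/\lambda_x$. Let $\|\bar{\mathbf w}\|_0\le s$, $\|\bar{\mathbf w}\|_1\le B<\infty$ and $\epsilon>0$. With probability at least $1/2$, one can find a $k$-sparse $\mathbf w$ with $R(\mathbf w)\le R(\bar{\mathbf w})+\epsilon$. For fixed $q$, the number of evaluations of $R$ and $\nabla R$ is polynomial in $d$, $B$, $1/\epsilon$, $\ell(1)$ and $\mathbb E[y^2]$.*

| Hypothesis | Number of features | Source |
|---|---|---|
| Uniform $\beta$ and $\lambda$ | $O\big(s\min\{\frac\beta\lambda\log\frac1\epsilon,\frac{\beta^2}{\lambda^2}\}\big)$ | [14] |
| Uniform $\beta$ and $\lambda$ | $O(s\beta/\lambda)$ | [1] |
| Local condition number $\kappa\le\beta/\lambda$ | $\lceil20(\kappa+1)s\rceil$ | Theorem 2.2 |
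| Setting (a) or (b), $q$ fixed | $O(s/\lambda_x)$ | Theorem 2.5 |

*Table 2.1. Earlier and new bounds.*

## 3. Examples

*Reweighted features.* Suppose that $\mathbf x\in[-1,1]^d$ and that $\nabla^2R(\mathbf w)=\mathbb E[L''\mathbf x\mathbf x^T]$ and $b(\mathbf w)=\mathbb E[L'']$ are continuous, where $L''=L''(\langle\mathbf w,\mathbf x\rangle,y)$. Local conditioning holds if
$$\mathbb E[L''\langle\mathbf u,\mathbf x\rangle^2]\ge\kappa^{-1}\,\mathbb E[L'']\,\|\mathbf u\|_2^2$$
for sparse $\mathbf w,\mathbf u$. This is a sparse eigenvalue condition on the features under the distribution reweighted by $L''$. The overall size of $L''$ cancels.

*Poisson loss.* Let $L(a,y)=e^a-ya$ and $d\ge2$. Suppose that the density of $\mathbf x$ is within a factor $c$ of the uniform density on $[-1,1]^d$. Tilting the uniform density by $e^{\langle\mathbf w,\mathbf x\rangle}$ leaves the coordinates independent, with variances
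$$\frac1{w_i^2}-\frac1{\sinh^2w_i}\ge\frac1{3+w_i^2}.$$
So within radius $7B$ we may take $b(\mathbf w)=c\prod_i(\sinh w_i)/w_i$ and $\kappa=c^2(3+49B^2)$. Comparing $\nabla^2_{22}R$ at $\mathbf 0$ and at $B\mathbf e^1$ shows that the uniform ratio is at least $(\sinh B)/(c^2B)$, already within radius $B$. The sparsity bound drops from exponential to quadratic in $B$. The running time bound remains exponential in $B$, through $G$.

*Regularized squared loss.* Take a least squares risk with constants $\beta_0,\lambda_0$ and add $\frac23C(1+\|\mathbf w\|_2^2)^{3/4}$. At each point, the Hessian eigenvalues of the added term differ by a factor of at most 2. Hence Theorem 2.3 applies with $\kappa=\max\{2,\beta_0/\lambda_0\}$ for every $C>0$, whereas $\beta/\lambda$ grows linearly in $C$.

*Logistic loss.* For $y=\pm1$,
$$\log(1+e^{-ya})=\log2+\log\cosh(a/2)-(y/2)\,a .$$
Up to a constant this is setting (a), with $q=2$ because $\cosh2z\le\cosh^4z$. So $O(s/\lambda_x)$ features suffice, whatever the labels, the accuracy and the norm of $\bar{\mathbf w}$. This risk is Lipschitz, so it has no positive strong convexity constant on any line.

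*Absolute, Huber and power losses.* For jointly log-concave, centered data these fall under setting (b), with $q=1$, $q=2$ and $q$ equal to the power. The bounds of [14] for the absolute loss grow polynomially in $1/\epsilon$. The sparsity in Theorem 2.5 does not depend on $\epsilon$.

## 4. Tightness

For least squares the Hessian is constant, so local and uniform conditioning coincide. For that case, Lin, Mirrokni and Woodruff [8] rule out polynomial-time algorithms whose sparsity overhead is a fixed sublinear power of the restricted condition number. They assume a form of the Small-Set Expansion Hypothesis. This is evidence that the linear dependence on $\kappa$ is right. We do not claim that the constant 20 is optimal.

One may also ask whether a new algorithm is needed. Under the uniform conditions, single replacement steps succ
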